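# The Price of Optimism in PAC Reinforcement Learning is $H/p_{\min}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known instance-dependent guarantee for optimistic PAC reinforcement learning is a sum, over state-action-stage triplets, of an inverse squared gap divided by a minimum visitation probability. We show that the gap term can be replaced by the number of visits that *any* PAC algorithm makes to the triplet. Hence optimistic sampling, with a suitable stopping rule, uses at most $H/p_{\min}$ times as many episodes as any PAC algorithm on any tabular MDP, up to logarithmic factors and an additive term of order $1/\epsilon$. In deterministic MDPs there is no additive term, and the ratio is $O(H)$ at high confidence. The previous factors were $H^3$ for optimism and $H^2$ for coverage-based elimination. We also prove that no low-regret sampling rule improves on $H/p_{\min}$. At fixed confidence, no algorithm of any kind stays within a smaller factor of the change-of-measure lower bound on all instances.

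## 1 Introduction

Consider an episodic MDP $\mathcal M$ with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. Taking action $a$ in state $s$ at stage $h$ produces a reward $R$ and, independently, a next state $s'$. We call $x=(s,a,h)$ a *triplet*. We write $r_x$ for the mean of $R$, $P_x$ for the law of $s'$, and $\mathcal X$ for the set of reachable triplets. A deterministic policy $\pi\in\Pi$ visits $x$ with probability $p^\pi_x$. With $V^\star,Q^\star$ the optimal value functions, the value gaps and policy gaps are
$$\Delta_x:=V_h^\star(s)-Q_h^\star(s,a),\qquad \Delta(\pi):=V_1^\star(s_1)-V_1^\pi(s_1)=\langle p^\pi,\Delta\rangle .$$
We set $p_x^{\min}:=\min\{p^\pi_x:\pi\in\Pi,\ p^\pi_x>0\}$ and $p_{\min}:=\min_x p_x^{\min}$.

An algorithm plays policies $\pi^1,\pi^2,\dots$, stops after $\tau$ episodes and recommends $\widehat\pi\in\Pi$. Its regret is $\sum_{t\le\tau}\Delta(\pi^t)$. It is $(\epsilon,\delta)$-PAC on a class of MDPs if $\mathbb P(\tau<\infty,\ \Delta(\widehat\pi)>\epsilon)\le\delta$ on every member of the class. Throughout, $\delta\le1/10$, $L:=\log(1/\delta)$, and $C,c>0$ denote universal constants.

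Wagenmaker et al. (2022) showed that low-regret sampling rules, and so optimistic ones, are not instance-optimal for this problem. Tirinzoni et al. (2023) then proved that the optimistic algorithm BPI-UCRL (Kaufmann et al., 2021) satisfies, to leading order in $L$,
$$\tau\lesssim\sum_{x}\frac{H^4L}{p^{\min}_x\max\{\widetilde\Delta_x,\epsilon\}^2},\qquad \widetilde\Delta_x:=\min_{\pi:p^\pi_x>0}\ \max_{(s',\ell)\text{ reachable under }\pi}\big(V_\ell^\star(s')-V_\ell^\pi(s')\big).\tag{1}$$
The $\widetilde\Delta_x$ are their *conditional return gaps*. In deterministic MDPs, they place optimism within a factor $H^3$ of the lower bound and suggest that doing better requires another form of exploration. Coverage-based elimination achieves $H^2$ (Tirinzoni et al., 2022).

Each term of (1) combines a number of samples, set by a gap, with a cost $1/p_x^{\min}$ per sample. Either could be the source of sub-optimality. We therefore ask: *how far can the number of samples in (1) be lowered, and how much does optimism lose once this is done?*

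**Contributions.** Our main result is that no notion of gap is needed. For an optimistic algorithm that we call Diff-UCRL, and for every PAC algorithm $\mathbb A$, Theorem 1 gives
$$\tau\ \lesssim\ \sum_x\frac{\mathbb E[\text{visits of }\mathbb A\text{ to }x]}{p_x^{\min}}\ \le\ \frac{H}{p_{\min}}\,\mathbb E[\tau^{\mathbb A}],$$
up to logarithms and a term of order $1/\epsilon$. The competitor $\mathbb A$ may be tailored to the instance. In deterministic MDPs, Theorem 2 removes the additive term, allows $\epsilon=0$, and gives the ratio $O(H)$ with no logarithm as $\delta\to0$.

Our second contribution is to show that $H/p_{\min}$ is the right factor. Every low-regret rule loses it on some three-state MDP (Theorem 3). At fixed $\delta$, every algorithm loses it on some MDP relative to the change-of-measure bound (Theorem 4).

## 2 The Diff-UCRL Algorithm

We work with two classes of MDPs.

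- $\mathfrak M_{\rm sto}$ has unknown stochastic transitions and rewards in $[0,1]$. Here $\epsilon\in(0,1]$, and $\sigma_x^2$ denotes the variance of $R+V^\star_{h+1}(s')$ at $x$.
- $\mathfrak M_{\rm det}$ has deterministic transitions and unit-variance Gaussian rewards with arbitrary means, as in the lower bound of Tirinzoni et al. (2022). Here $\epsilon\ge0$ and $\sigma_x:=1$. We treat the transitions as known, since one visit per triplet reveals them.

After $t$ episodes we have counts $n^t_x$, empirical means $\widehat r^t_x$, empirical transitions $\widehat P^t_x$, and radii $b_x^t$ defined below. We drop $t$ when it is clear, and write $\widehat p^\pi$ for the visitation probabilities under $\widehat P$. A time is *regular* if all radii are finite. Diff-UCRL has three components.

- The **sampling rule** plays $\pi^{t+1}\in\arg\max_\pi\langle\widehat p^\pi,\widehat r+2b\rangle$, found by backward induction. At an irregular time, this means any policy that can reach a triplet of infinite radius along observed transitions.
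- The **stopping rule** halts at the first regular time $t$ such that
$$\max_{\pi\in\Pi}\ \Big\{\langle\widehat p^\pi-\widehat p^{\pi^{t+1}},\widehat r\rangle+\big\langle|\widehat p^\pi-\widehat p^{\pi^{t+1}}|,b\big\rangle\Big\}\le\epsilon/3 .\tag{2}$$
- The **recommendation rule** returns $\pi^{\tau+1}$.

Let $\beta(n):=\log(10SAHn^2/\delta)$ and $w(n):=\sqrt{2\beta(n)/n}$, with $w(0):=\infty$. The function $w$ is decreasing. In $\mathfrak M_{\rm det}$ we take $b_x:=w(n_x)$.

In $\mathfrak M_{\rm sto}$, let $\kappa:=\epsilon/400$ and $\eta:=\sqrt{\kappa/H^3}$. Let $n_0$ be the least integer such that $2\beta(n)+2S\log(n+1)\le\eta^2n$ for all $n\ge n_0$, so that
$$n_0=O\Big(\frac{H^3}{\epsilon}\Big(L+S\log\frac{2SAH}{\epsilon}\Big)\Big).$$
The empirical MDP contains the *discovered* triplets: those at the initial state, and those whose state has been seen at their stage. A discovered triplet with $n_x<n_0$ has infinite radius. When there is none, we set
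$$b_x:=\widehat\sigma_x\,w(n_x)+4H^2\eta^2 .$$
Here $\widehat\sigma_x^2$ is the unbiased sample variance of $R+\widehat V_{h+1}(s')$ at $x$, and $\widehat V$ is the optimal value function of the empirical MDP.

These ingredients are known. The sampling rule is a form of UCBVI (Azar et al., 2017), with a bonus inflated as in lil'UCB (Jamieson et al., 2014) and initialized as in R-max (Brafman and Tennenholtz, 2002). Test (2) adapts that of CLUCB (Chen et al., 2014). In $\mathfrak M_{\rm det}$ it is a longest-path problem, with weights $\widehat r-b$ on the path of $\pi^{t+1}$ and $\widehat r+b$ elsewhere. In $\mathfrak M_{\rm sto}$ we do not know how to evaluate it in polynomial time, and Remark 2 gives an efficient substitute.

## 3 A Competitive Analysis of Diff-UCRL

We first define the object that replaces gaps. For $m\in[0,\infty)^{\mathcal X}$, let $\|v\|_m^2:=\sum_x\sigma_x^2v_x^2/m_x$, with $0/0=0$. We call the allocation $m$ **sufficient** if
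$$\|p^\pi-p^{\pi'}\|_m\le\Delta(\pi)+\Delta(\pi')+\epsilon\qquad\text{for all }\pi,\pi'\in\Pi .\tag{3}$$
With $\Omega$ the convex hull of the vectors $p^\pi$, we set
$$\mathcal C:=\inf\{T:\ T\rho\text{ is sufficient for some }\rho\in\Omega\}.$$
For $\epsilon=0$ and $\sigma_x=1$, this is the complexity in Theorem 2 of Al-Marjani et al. (2023). Conditional return gaps provide one particular sufficient allocation.

**Proposition 1.** *Let $\epsilon>0$ and $g_x:=\max\{\widetilde\Delta_x,\epsilon\}$. Then $\sum_x(p_x^\pi g_x)^2\le H(\Delta(\pi)+\epsilon)^2$ for every $\pi$, and $m_x=4H\sigma_x^2/g_x^2$ is sufficient.*

*Proof.* Take a trajectory $x_1,\dots,x_h$ of positive probability. Consider the policy that plays its actions at its states and is greedy for $Q^\star$ elsewhere. This policy reaches $x_h$, and from any state it loses at most $\sum_{\ell\le h}\Delta_{x_\ell}$. Hence $\widetilde\Delta_{x_h}\le\sum_{\ell\le h}\Delta_{x_\ell}$. Taking expectations under $\pi$, the sum of $p_x^\pi g_x$ over any one stage is at most $\Delta(\pi)+\epsilon$. Squaring and summing over stages gives the first claim. The second follows by the triangle inequality. ∎

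Every PAC algorithm provides another. This is a change-of-measure argument, proved in Appendix A.

**Proposition 2.** *Let $\mathbb A$ be $(\epsilon,\delta)$-PAC with $\mathbb E_{\mathcal M}[\tau^{\mathbb A}]<\infty$, and let $N_x$ be its expected number of visits to $x$ on $\mathcal M$. In $\mathfrak M_{\rm sto}$, the allocation $81(N/L+\eta^{-2})$ is sufficient. In $\mathfrak M_{\rm det}$, the allocation $81N/L$ is sufficient, and $N_x\ge4/5$ for all $x\in\mathcal X$.*

Our main results state that optimism adapts to all sufficient allocations at once.

**Theorem 1.** *In $\mathfrak M_{\rm sto}$, with probability at least $1-\delta$, Diff-UCRL returns an $\epsilon$-optimal policy and satisfies, for every sufficient $m$,*
$$\tau\le C\log(2SH)\sum_{x\in\mathcal X}\frac{\beta(\tau)\,m_x+n_0}{p_x^{\min}} .\tag{4}$$
*On the same event, for every $(\epsilon,\delta)$-PAC algorithm $\mathbb A$,*
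$$\tau\le C\log(2SH)\,\frac{\beta(\tau)}{L}\cdot\frac{H}{p_{\min}}\,\mathbb E[\tau^{\mathbb A}]+\widetilde O\Big(\frac{H^3(L+S)}{\epsilon}\sum_x\frac1{p_x^{\min}}\Big).$$

**Theorem 2.** *In $\mathfrak M_{\rm det}$, Diff-UCRL is $(\epsilon,\delta)$-PAC. If $\mathcal C<\infty$, then with probability at least $1-\delta$ it stops and, for every $(\epsilon,\delta)$-PAC algorithm $\mathbb A$,*
$$\tau\le C\big(H\beta(\tau)\,\mathcal C+|\mathcal X|\big)\qquad\text{and}\qquad\tau\le C\,\frac{\beta(\tau)}{L}\,H\,\mathbb E[\tau^{\mathbb A}].$$

On these events, $\beta(\tau)/L$ is logarithmic in the problem parameters and tends to $1$ as $\delta\to0$.

**Comparison to Tirinzoni et al. (2023).** With Proposition 1, the leading term of (4) recovers (1) with $H\sigma_x^2\le H^3$ in place of $H^4$, up to logarithms. By Proposition 2, no other gap can improve this leading term while remaining a lower bound on the visits of PAC algorithms.

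**Deterministic MDPs (comparison to Tirinzoni et al., 2022).** Their algorithm EPRL, with maximum-coverage sampling, uses $\widetilde O(H^2\varphi L)$ episodes. Here $\varphi$ is the minimum flow with demands $\bar g_x^{-2}$, where $\bar g_x=\max\{\overline\Delta_x,\overline\Delta_{\min},\epsilon\}$ is their effective return gap. A path $\pi$ differs from an optimal path on at most $2H$ triplets, each with $\bar g_x\le\Delta(\pi)+\epsilon$. So $8H/\bar g^2$ is sufficient and $\mathcal C\le8H\varphi$. The leading term of Theorem 2 is thus never of larger order than that of EPRL, and it is $H$ times smaller on the instance of Theorem 3. In particular, optimism does improve on $H^3$.

**Comparison to non-optimistic algorithms.** The complexity of PEDEL (Wagenmaker and Jamieson, 2022) is within a factor $H^5$ of an asymptotic lower bound, plus a term that can be of order $H^6/\epsilon^2$ (Al-Marjani et al., 2023). The bound of Narang et al. (2024) uses differences of visitation probabilities as in (3), with factors $H^4$ and $\log|\Pi|$ and a remainder of order $\epsilon^{-5/3}$. Neither leading term involves $p_{\min}$, so both are preferable when $p_{\min}$ is very small. For $\epsilon=0$ and $\delta\to0$, non-optimistic rules attain the optimal constant (Jourdan et al., 2021; Kone and Jamieson, 2026).

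### 3.1 Proof of Theorem 1

The first step shows that, when the test fails, the *played* policy carries enough uncertainty to account for the failure.

**Lemma 1.** *Fix a regular time $t$ and let $\bar\pi:=\pi^{t+1}$. Suppose $|\widehat r-\tilde r|\le b$. Let $\Gamma$ be the policy gap and $\pi^\star$ an optimal policy of the MDP $(\widehat P,\tilde r)$. Define*
$$B(\pi):=\langle(\widehat p^{\bar\pi}-\widehat p^\pi)_+,b\rangle,\qquad B'(\pi):=\langle(\widehat p^{\pi}-\widehat p^{\bar\pi})_+,b\rangle .$$

*(a) If (2) holds, then $\Gamma(\bar\pi)\le\epsilon/3$.*

*(b) In any case, $\Gamma(\bar\pi)+B'(\pi^\star)\le3B(\pi^\star)$.*

*(c) If (2) fails, some $\pi'$ satisfies $B(\pi')\ge B(\pi^\star)$ and $\Gamma(\bar\pi)+\Gamma(\pi')+\epsilon<14B(\pi')$.*

*Proof.* Let $d(\pi):=\langle\widehat p^\pi-\widehat p^{\bar\pi},\widehat r\rangle$, so that (2) bounds $d+B+B'$. For every $\pi$, the assumption on $\tilde r$ and the sampling rule give, respectively,
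$$|\Gamma(\bar\pi)-\Gamma(\pi)-d|\le B+B',\qquad d+B+B'\le3B-B' .$$
Taking $\pi=\pi^\star$ proves (a) and (b).

If $\pi$ violates (2), then $B'(\pi)<3B(\pi)-\epsilon/3$, and
$$\Gamma(\pi)-\Gamma(\bar\pi)\le-d+B+B'<2(B+B')-\epsilon/3<8B(\pi)-\epsilon .$$
With (b), this gives $\Gamma(\bar\pi)+\Gamma(\pi)+\epsilon<8B(\pi)+6B(\pi^\star)$. Take for $\pi'$ whichever of $\pi$ and $\pi^\star$ has the larger $B$. ∎

The second step is a fractional version of the "target trick" of Tirinzoni et al. (2023). They charge each episode to one triplet, whereas we split the charge among all the triplets that the policy can visit. We use the event
$$n_x^t\ge\tfrac12\textstyle\sum_{j\le t}p_x^{\pi^j}-\beta(1)\quad\text{for all }t,x.\tag{5}$$

**Lemma 2.** *Let $M_x\ge\beta(1)$ for all $x$. Under (5), the number of times $t$ such that*
$$\sum_{x:\,p_x^{\pi^{t+1}}>0}\min\Big\{1,\frac{M_x}{n_x^t}\Big\}\ge1\tag{6}$$
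*is at most $8(2+\log(2SH))\sum_xM_x/p_x^{\min}$.*

*Proof.* Let $Z_x^t$ count the episodes $j\le t$ with $p_x^{\pi^j}>0$, and let $K_x:=4M_x/p_x^{\min}$. If $Z_x^t\ge K_x$, then (5) gives $n_x^t\ge p_x^{\min}Z_x^t/4$. So each term of (6) is at most $\min\{1,K_x/Z_x^t\}$.

There are at most $SH$ terms, so those with $Z_x^t>2SHK_x$ contribute at most $1/2$. Moreover, $Z_x$ increases whenever $x$ appears in the sum. The number of times satisfying (6) is therefore at most
$$2\sum_x\ \sum_{0\le j\le2SHK_x}\min\{1,K_x/j\}\le2\sum_x\big(1+K_x+K_x\log(2SH)\big).\qquad∎$$

The next two lemmas handle the unknown transitions. They are proved in Appendix A.

**Lemma 3.** *In $\mathfrak M_{\rm sto}$, under any sampling rule, the following holds with probability at least $1-\delta$. Event (5) occurs, and at each regular time every discovered $x$ satisfies $w(n_x)\le\eta$, $\mathrm{KL}(\widehat P_x,P_x)\le\eta^2$, and*
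$$|\widehat r_x-\tilde r_x|\le b_x\le\sigma_xw(n_x)+7H^2\eta^2,\qquad\text{where }\tilde r_x:=Q^\star_h(s,a)-\widehat P_xV^\star_{h+1}.$$

**Lemma 4.** *Let a kernel $P'$ have visitation probabilities $q^\pi$. Suppose that $\mathrm{KL}(P'_x,P_x)\le\eta^2$ for all $x$ reachable under $P'$, or that $\mathrm{KL}(P_x,P'_x)\le\eta^2$ for all $x\in\mathcal X$. Then, for all $\pi$,*
$$H\eta\,\|p^\pi-q^\pi\|_1\le2\kappa,\qquad \tfrac12\Delta(\pi)-\kappa\le\langle q^\pi,\Delta\rangle\le2\Delta(\pi)+2\kappa .$$

We now work on the event of Lemma 3. By the definition of $\tilde r$, the optimal Q-function of $(\widehat P,\tilde r)$ is $Q^\star$. The sampling rule is therefore optimistic, and $\Gamma(\pi)=\langle\widehat p^\pi,\Delta\rangle$. Lemmas 1(a) and 4 give $\Delta(\widehat\pi)\le2\epsilon/3+2\kappa\le\epsilon$, which proves correctness.

Fix a sufficient $m$ and a finite $T\le\tau$. We show that every $t<T$ satisfies (6) with $M_x:=1568\,\beta(T)m_x+n_0$. If $t$ is irregular, $\pi^{t+1}$ can reach a triplet with $n_x<n_0$, and the claim is immediate.

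If $t$ is regular, take $\pi'$ from Lemma 1(c). Let $f_x:=\sigma_xw(n_x)\le H\eta$ on discovered triplets and $f_x:=0$ elsewhere, and let $G:=\langle(p^{\bar\pi}-p^{\pi'})_+,f\rangle$. Replacing $b$ by $f$ in $B(\pi')$ costs at most $7\kappa$, and replacing $\widehat p$ by $p$ costs at most $4\kappa$. Hence $B(\pi')\le G+11\kappa$, and Lemmas 1(c) and 4 give
$$\tfrac12\big(\Delta(\bar\pi)+\Delta(\pi')\big)+\epsilon<14G+156\kappa .$$
Since $156\kappa\le\epsilon/2$, we get $\Delta(\bar\pi)+\Delta(\pi')+\epsilon<28G$. By sufficiency, $\|p^{\bar\pi}-p^{\pi'}\|_m\le28G$.

Only triplets visited by $\bar\pi$ contribute to $G$. The Cauchy–Schwarz inequality thus yields
$$G\le\|p^{\bar\pi}-p^{\pi'}\|_m\Big(\sum_{x:\,p^{\bar\pi}_x>0}\frac{2\beta(T)m_x}{n_x}\Big)^{1/2}\le G\,\Big(\sum_{x:\,p^{\bar\pi}_x>0}\frac{M_x}{n_x}\Big)^{1/2}.$$
As $G>0$, the last sum is at least $1$, which implies (6).

Lemma 2 now bounds $T$ by the right-hand side of (4), with $\beta(T)$ in place of $\beta(\tau)$. Since $\beta$ is logarithmic, $\tau$ is finite and (4) holds. The second claim follows from Proposition 2 and $\sum_xN_x=H\,\mathbb E[\tau^{\mathbb A}]$. ∎

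**Remark 1 (BPI-UCRL itself).** Let $\beta_0$ be the threshold used by Tirinzoni et al. (2023). On their good event and before stopping, their lemmas give $\Delta(\pi^{t+1})+\epsilon\le5H\sum_xp_x^{\pi^{t+1}}\sqrt{\beta_0/n_x^t}$. Proposition 1 and Cauchy–Schwarz then give (6) with $M_x=25H^3\beta_0/g_x^2$. So $H^4$ in (1) can be replaced by $H^3\log(2SH)$ without changing that algorithm.

**Remark 2 (a polynomial-time test).** By Lemma 1(b), one may stop as soon as $9\langle\widehat p^{\bar\pi},b\rangle\le\epsilon$. When this test fails, $\Gamma(\bar\pi)+\epsilon<12\langle\widehat p^{\bar\pi},b\rangle$. The proof above, with $0$ in place of $p^{\pi'}$, then gives (4) for every $m$ such that $\|p^\pi\|_m\le\Delta(\pi)+\epsilon$ for all $\pi$. If $m$ is sufficient and $\pi^\star$ is optimal, $4m+4H^2p^{\pi^\star}/\epsilon^2$ qualifies, because $\sum_xp_x^{\pi^\star}\sigma_x^2\le H^2$ by the law of total variance. The competitive bound of Theorem 1 thus holds with $\mathbb E[\tau^{\mathbb A}]+H^2L/\epsilon^2$ in place of $\mathbb E[\tau^{\mathbb A}]$.

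### 3.2 Proof of Theorem 2

Lemma 2 would lose a logarithm, because a triplet can be charged at many scales. We show that these charges form a geometric series.

With probability at least $1-\delta$, we have $|\widehat r^t-r|\le b^t$ for all $t$. On this event Lemma 1 applies with $\tilde r=r$, which proves correctness. We identify a policy with its set of $H$ triplets, write $v(E):=\sum_{x\in E}v_x$, and fix an optimal path $\pi^\star$.

Fix a finite $T\le\tau$ and let $\beta:=\beta(T)$. Take a sufficient $T_0\rho$ with $\rho\in\Omega$, and set $m:=T_0\rho+1/\beta$ and $M:=\max_xm_x$. We shall prove that
$$T\le|\mathcal X|+C\beta\Big(HM+\sum_xm_x\Big).\tag{7}$$
This gives the first bound. The second then follows from Proposition 2. Indeed, $N/\mathbb E[\tau^{\mathbb A}]\in\Omega$, so $\mathcal C\le81\,\mathbb E[\tau^{\mathbb A}]/L$, and also $|\mathcal X|\le\frac54H\,\mathbb E[\tau^{\mathbb A}]$.

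**Scales.** At most $|\mathcal X|$ times are irregular. For a regular $t<T$, let $\bar\pi_t:=\pi^{t+1}$ and take $\pi'_t$ from Lemma 1(c). Set $E_t:=\bar\pi_t\setminus\pi'_t$ and $G_t:=b^t(E_t)>0$. By Lemma 1,
$$\Delta(\bar\pi_t)+\Delta(\pi_t')+\epsilon<14G_t,\qquad b^t(\bar\pi_t\setminus\pi^\star)\le G_t,\qquad b^t(\pi^\star\setminus\bar\pi_t)\le3G_t .\tag{8}$$
The *scale* of $t$ is the power of two $\gamma$ with $G_t\in(\gamma/2,\gamma]$. By sufficiency,
$$\textstyle\sum_{x\in E_t}1/m_x\le196\gamma^2 .\tag{9}$$
Let $\gamma_1>\gamma_2>\cdots$ be the scales that occur.

**Windows.** Let $W_k:=\lceil8\beta\min\{H/\gamma_k,\,196M\gamma_k\}^2\rceil$. The quantity being rounded is at least $1$. This is because $\gamma_k\le2H\sqrt{2\beta}$, while $196M\gamma_k^2\ge1$ by (9) and $\beta M\ge1$. Summing two geometric series gives $\sum_kW_k\le C\beta HM$.

Set $t_0:=-1$. Window $k$ consists of the first $W_k$ regular times $t\in(t_{k-1},T)$ with $G_t\le\gamma_k$, and $t_k$ is the last of them. If there are fewer than $W_k$, the window contains them all and $t_k:=T$.

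A time $t\le t_k$ of scale $\gamma_k$ lies in some interval $(t_{j-1},t_j]$ with $j\le k$, and so belongs to window $j$. It remains to count the *late* times, those of scale $\gamma_k$ with $t>t_k$. For $t_k<T$, let $y^k:=b^{t_k}$.

**Claim.** *If $t_k<T$ and $\Delta(\pi)+\epsilon\le14\gamma_k$, then $y^k(\pi^\star\setminus\pi)\le4\gamma_k$ and $y^k(\pi\setminus\pi^\star)\le29\gamma_k$.*

To see this, let $D:=\pi^\star\setminus\pi$. Sufficiency gives $|D|\le\min\{H,196M\gamma_k^2\}$, so $W_k\ge8\beta|D|^2/\gamma_k^2$. Over the times in window $k$ at which a given triplet is played, its radii sum to at most $\sqrt{8\beta W_k}$. Some time $j$ in the window therefore has
$$b^j(D\cap\bar\pi_j)\le|D|\sqrt{8\beta/W_k}\le\gamma_k .$$
By (8), $b^j(D)\le4\gamma_k$.

Now let $e:=\widehat r^j+2b^j-r$, so that $b^j\le e\le3b^j$. The sampling rule gives $e(\pi)\le\Delta(\pi)+e(\bar\pi_j)$. Subtracting $e(\pi^\star)$,
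$$b^j(\pi\setminus\pi^\star)\le e(\pi\setminus\pi^\star)\le\Delta(\pi)+e(\bar\pi_j\setminus\pi^\star)+e(D)\le(14+3+12)\gamma_k .$$
The claim follows since $y^k\le b^j$.

**Late times.** Let $t$ be late, of scale $\gamma_k$. Since $E_t\subseteq(\bar\pi_t\setminus\pi^\star)\cup(\pi^\star\setminus\pi'_t)$, the claim and (8) give $y^k(E_t)\le33\gamma_k$. We now clip small radii, in the spirit of Kveton et al. (2015) and Simchowitz and Jamieson (2019). With $c_0:=1/916$, let
$$z_x^k:=c_0\Big(y_x^k+\frac1{\gamma_km_x}\Big).$$
By (9), $z^k(E_t)\le229c_0\gamma_k=\gamma_k/4$. As $G_t>\gamma_k/2$,
$$\sum_{x\in\bar\pi_t}b_x^t\,\mathbb 1\{b_x^t>z_x^k\}\ge\gamma_k/4 .$$

Sum this over the late times of scale $\gamma_k$. The condition $b_x^t>z_x^k$ forces $n_x^t<2\beta/(z_x^k)^2$, so $x$ contributes at most $4\beta/z_x^k\le4\beta/(c_0y_x^k)$ in total. Since $b^t\le y^k$, it contributes nothing unless $y_x^k>z_x^k$, which implies $\gamma_ky_x^k>c_0/m_x$. The number of late times is thus at most
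$$\frac{16\beta}{c_0}\sum_x\ \sum_{k:\,t_k<T}\frac{\mathbb 1\{\gamma_ky_x^k>c_0/m_x\}}{\gamma_ky_x^k}\le\frac{32\beta}{c_0^2}\sum_xm_x ,$$
because $\gamma_ky_x^k$ at least halves from one $k$ to the next. This proves (7). ∎

## 4 On the Necessity of the Factor $H/p_{\min}$

A competitor may collect about $H$ useful samples per episode, while our analysis credits optimism with only $p_{\min}$. The next theorem shows that both extremes occur on the same instance. That low regret can cost an inverse visitation probability is due to Wagenmaker et al. (2022). Our construction adds the factor $H$.

**Theorem 3.** *Let $H\ge3$, $\lambda\in(0,1/2]\cup\{1\}$, $0<\epsilon\le\lambda/8$ and $K:=H^2\lambda^2/\epsilon^2$. There is a three-state MDP with $p_{\min}=\lambda$ in $\mathfrak M_{\rm sto}$, and for $\lambda=1$ also one in $\mathfrak M_{\rm det}$, on which the following hold.*

*(i) Some $(\epsilon,\delta)$-PAC algorithm stops with $\tau\le C\beta(\tau)K+CH^2n_0/\lambda$, with probability at least $1-\delta$. The second term is absent in $\mathfrak M_{\rm det}$.*

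*(ii) Suppose that, with probability at least $1/2$, an $(\epsilon,\delta)$-PAC algorithm stops within $T$ episodes and has regret at most $\lambda T$. Then $T\ge c\,(H/\lambda)\,KL$.*

For small $\epsilon$, part (ii) covers every sampling rule with a sublinear regret guarantee, whatever its stopping rule. It also covers Diff-UCRL (Appendix B). Letting $\delta\to0$, the ratio between (ii) and (i) is of order $H/p_{\min}$. With Theorem 2, this shows that the high-confidence price of optimism in deterministic MDPs is $\Theta(H)$.

At fixed confidence, giving up optimism does not improve the worst-case factor in front of $\mathcal C$.

**Theorem 4.** *Let $H\ge2$, $1/\lambda\in\mathbb N$ and $0<\epsilon\le1/32$. For every $(\epsilon,\delta)$-PAC algorithm on $\mathfrak M_{\rm sto}$, or on $\mathfrak M_{\rm det}$ if $\lambda=1$, there is an MDP with $p_{\min}=\lambda$ such that*
$$\mathcal C\le\frac{8H}{\epsilon^2}\qquad\text{and}\qquad\mathbb E[\tau]\ge c\,\frac H\lambda\cdot\frac H{\epsilon^2}.$$

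By (4), Diff-UCRL has leading term $\widetilde O(H\mathcal CL/p_{\min})$. For fixed $\delta$, no algorithm improves this guarantee by more than logarithmic factors. Chen et al. (2017) found a similar separation from the change-of-measure bound in combinatorial bandits.

## 5 Discussion

We have shown that the gaps in the analysis of optimistic PAC RL can be replaced by the visit counts of an arbitrary competitor. What optimism loses comes from scheduling: it may collect the necessary samples one at a time, each along the least efficient route. This costs a factor $H/p_{\min}$, and no low-regret rule avoids it.

In stochastic MDPs, our bound keeps a factor $\log(2SH)$ and an additive term of order $1/\epsilon$, and we have not shown either to be tight. It also remains open whether a polynomial-time test can avoid the term $H^2L/\epsilon^2$ of Remark 2. Finally, Theorem 4 compares algorithms with $\mathcal C$. The best ratio that an unrestricted algorithm can guarantee against other algorithms may be smaller.

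## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann (2023). Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- R. Brafman, M. Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- S. Chen, T. Lin, I. King, M. Lyu, W. Chen (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- C. Dann, T. Lattimore, E. Brunskill (2017). Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
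- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck (2014). lil'UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*.
- M. Jourdan, M. Mutný, J. Kirschner, A. Krause (2021). Efficient pure exploration for combinatorial bandits with semi-bandit feedback. *ALT*.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko (2021). Adaptive reward-free exploration. *ALT*.
- C. Kone, K. Jamieson (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
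- M. Simchowitz, K. Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- A. Tirinzoni, A. Al-Marjani, E. Kaufmann (2022). Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*.
- A. Tirinzoni, A. Al-Marjani, E. Kaufmann (2023). Optimistic PAC reinforcement learning: the instance-dependent view. *ALT*. arXiv:2207.05852.
- A. Wagenmaker, K. Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2022). Beyond no regret: instance-dependent PAC reinforcement learning. *COLT*.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 3

Fix $x$ and consider its first $n\ge2$ observations. The variable $Y:=R+V^\star_{h+1}(s')$ lies in $[0,H]$, and $\widehat r_x-\tilde r_x$ is the error of its empirical mean. We use three standard bounds.

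- Bernstein's inequality gives $|\widehat r_x-\tilde r_x|\le\sigma_xw(n)+Hw(n)^2/2$, except with probability $2e^{-\beta(n)}$.
- By Theorem 10 of Maurer and Pontil (2009), the sample standard deviation of $Y$ is within $H\sqrt{2\beta(n)/(n-1)}\le\sqrt2Hw(n)$ of $\sigma_x$, except with probability $2e^{-\beta(n)}$.
- The method of types gives $n\,\mathrm{KL}(\widehat P_x,P_x)\le\beta(n)+S\log(n+1)$, except with probability $e^{-\beta(n)}$.

By Lemma F.4 of Dann et al. (2017), (5) fails at a given $x$ with probability at most $e^{-\beta(1)}$. The total failure probability is at most $(5\pi^2/6+1)\delta/10\le\delta$.

At a regular time, $n_x\ge n_0$. Hence $w(n_x)\le\eta$, $\mathrm{KL}(\widehat P_x,P_x)\le\eta^2$, and $|\widehat r_x-\tilde r_x|\le H\eta$, using $\sigma_x\le H/2$. The MDP $(\widehat P,\tilde r)$ has optimal value function $V^\star$, so $|\widehat V-V^\star|\le H^2\eta$ on discovered states. The sample standard deviation is a seminorm, so
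$$|\widehat\sigma_x-\sigma_x|\le\sqrt2H^2\eta+\sqrt2H\eta\le3H^2\eta .$$
It follows that $\sigma_xw(n_x)+H^2\eta^2\le b_x\le\sigma_xw(n_x)+7H^2\eta^2$. With Bernstein's bound, this proves the lemma. ∎

### A.2 Proof of Lemma 4

By the chain rule, the two trajectory laws of $\pi$ have divergence at most $H\eta^2$ in one direction. By data processing, so do their marginals at each stage. Since $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu,\mu')$,
$$\sum_x\big(\sqrt{p_x^\pi}-\sqrt{q_x^\pi}\big)^2\le H^2\eta^2 .$$
Cauchy–Schwarz gives $\|p^\pi-q^\pi\|_1\le2H^{3/2}\eta$, which implies the first claim. The others follow from $a\le2a'+2(\sqrt a-\sqrt{a'})^2$, used in both directions, and $0\le\Delta_x\le H$. ∎

### A.3 Proof of Proposition 2

We use the standard change of measure (Kaufmann et al., 2016; Domingues et al., 2021). Let $\mathrm{KL}_x$ be the divergence between the laws of one observation at $x$ in $\mathcal M$ and in $\mathcal M'$. For a stopping time $\tau$ that is integrable under $\mathcal M$ and an event $F$ determined at time $\tau$,
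$$\sum_x\mathbb E_{\mathcal M}[n_x^\tau]\,\mathrm{KL}_x\ge\mathrm{kl}\big(\mathbb P_{\mathcal M}(F),\mathbb P_{\mathcal M'}(F)\big)\ge\mathbb P_{\mathcal M}(F)\log\frac1{\mathbb P_{\mathcal M'}(F)}-\log2 .\tag{10}$$

**Stochastic case.** Let $\bar m:=N/L+\eta^{-2}$. Take any $u$ supported on $\{x:\sigma_x\ge H\eta\}$ with $\sum_x\bar m_xu_x^2/\sigma_x^2\le1/16$. Then $|u_x|\le\sigma_x\eta/4\le H\eta$, and $\theta_x:=u_x/\sigma_x^2$ satisfies $|\theta_x|\le1/(4H)$.

Define $\mathcal M^\pm\in\mathfrak M_{\rm sto}$ by reweighting the reward law and the transition law at $x$ with the densities
$$1\pm\theta_x(R-r_x)\qquad\text{and}\qquad1\pm\theta_x\big(V^\star_{h+1}(s')-P_xV^\star_{h+1}\big).$$
This shifts the mean of $R+V^\star_{h+1}(s')$ by $\pm u_x$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we have $\mathrm{KL}_x\le u_x^2/\sigma_x^2\le\eta^2$. Hence $\sum_xN_x\mathrm{KL}_x\le L/16$.

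By (10), the output of $\mathbb A$ on $\mathcal M$ fails to be $\epsilon$-optimal in $\mathcal M^+$ with probability at most $1/16+(\log2)/L<1/2$. The same holds for $\mathcal M^-$. Some policy $\pi_0$ is therefore $\epsilon$-optimal in both.

By telescoping, the value of $\pi$ in $\mathcal M^\pm$ is $V_1^\star(s_1)+\langle q_\pm^\pi,\pm u-\Delta\rangle$, where $q^\pi_\pm$ are its visitation probabilities there. Compare $\pi_0$ with $\pi$ in $\mathcal M^+$ and with $\pi'$ in $\mathcal M^-$. Lemma 4 gives
$$\langle p^\pi-p^{\pi_0},u\rangle\le2\Delta(\pi)+\epsilon+6\kappa,\qquad\langle p^{\pi_0}-p^{\pi'},u\rangle\le2\Delta(\pi')+\epsilon+6\kappa .$$
Add these inequalities and maximize over $u$. The restriction of $p^\pi-p^{\pi'}$ to $\{\sigma_x\ge H\eta\}$ then has $\|\cdot\|_{\bar m}$ at most $8(\Delta(\pi)+\Delta(\pi')+\epsilon)+48\kappa$. The remaining coordinates have squared norm at most $2H^3\eta^4\le4\kappa^2$. Hence $\|p^\pi-p^{\pi'}\|_{\bar m}\le9(\Delta(\pi)+\Delta(\pi')+\epsilon)$, as required.

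**Deterministic case.** Fix $x$. If $r_x$ is made large enough, every $\epsilon$-optimal path contains $x$. If it is made small enough, none does, since $A\ge2$. A run that never visits $x$ has the same probability in $\mathcal M$ and in these two MDPs, and its output is wrong in at least one of the two. Such runs have probability at most $2\delta$, so $N_x\ge4/5$.

Now repeat the argument above with $\bar m:=N/L$, no restriction on the support of $u$, and $\mathcal M^\pm$ given by the means $r\pm u$. Here $\mathrm{KL}_x=u_x^2/2$ and the transitions are unchanged, so the same inequalities hold with $\kappa=0$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 3

Let $\alpha:=2\epsilon/\lambda\le1/4$. The states are $s_1$, $\mathsf{in}$ and $\mathsf{out}$, and the actions are $0,1,\dots,H^2$. At stage 1, every action has mean reward $1/2$ and leads to $\mathsf{in}$ with probability $\lambda$, and to $\mathsf{out}$ otherwise. At later stages:

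- action $0$ keeps the state and has mean $1/2$;
- any other action in $\mathsf{in}$ is a *probe*, which leads to $\mathsf{out}$ and has mean $1/2-\alpha$;
- any other action in $\mathsf{out}$ is a *reset*, which leads to $\mathsf{in}$ and has mean $0$.

In $\mathfrak M_{\rm sto}$, the probes at stages $h\ge3$ have Bernoulli rewards and all other rewards are constant. In $\mathfrak M_{\rm det}$, all rewards are Gaussian.

The policy $\pi^\star$ that always plays $0$ is optimal, and $V_h^\star=(H-h+1)/2$ in every state. Probes have value gap $\alpha$ and resets have value gap $1/2$. Visitation probabilities lie in $\{0,\lambda,1-\lambda,1\}$, so $p_{\min}=\lambda$.

**Proof of (i).** At each step, play $0$ with probability $1/2$ and a uniform nonzero action otherwise. Stop when (2) holds with $\pi^\star$ in place of $\pi^{t+1}$, and return $\pi^\star$. This is PAC, because Lemma 1(a) holds for any candidate policy. Interleaving with Diff-UCRL makes it stop on other instances too, at the cost of a factor 2 in $\tau$ and $\delta$.

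Let $\rho$ be the visitation probabilities of this sampling rule. From stage 3 on, the state is uniform on $\{\mathsf{in},\mathsf{out}\}$. So $\rho_x\ge\lambda/(4H^2)$ for all $x\in\mathcal X$. When $\sigma_x>0$ we have $\rho_x\ge1/(4H^2)$, and $\rho_x\ge1/4$ if in addition the action is $0$. With $\Gamma(\pi)=\langle\widehat p^\pi,\Delta\rangle$, it follows that
$$\sum_x|\widehat p_x^\pi-\widehat p_x^{\pi^\star}|\,\frac{\sigma_x}{\sqrt{\rho_x}}\le\frac{2H}\alpha\big(\Gamma(\pi)+6\epsilon\big).\tag{11}$$
Indeed, in $\mathfrak M_{\rm sto}$ only probes have $\sigma_x>0$. In $\mathfrak M_{\rm det}$, a path has $j\le1+\Gamma(\pi)/\alpha$ nonzero actions, and the sum is at most $2Hj+4H$. In the latter class, (11) also gives $\mathcal C\le CK$, while $\varphi\ge cK$ because of the $H^2$ probes at one stage. This justifies the comparison with EPRL in Section 3.

Let $t\ge C\beta(t)K$, and also $t\ge16H^2n_0/\lambda$ in $\mathfrak M_{\rm sto}$. With probability at least $1-\delta$, the radii are valid and (5) holds. Then $n_x^t\ge t\rho_x/4$, so $t$ is regular. For $C$ large, (11) gives
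$$\big\langle|\widehat p^\pi-\widehat p^{\pi^\star}|,b\big\rangle\le\frac{\Gamma(\pi)+6\epsilon}{60}+14\kappa .$$
The expression maximized in (2) is at most $-\Gamma(\pi)$ plus twice this quantity. It is therefore at most $\epsilon/5+28\kappa\le\epsilon/3$, and the algorithm has stopped by time $t$.

**Proof of (ii).** Let $\tau'$ be the largest $t\le\min\{\tau,T\}$ such that the first $t$ episodes have regret at most $\lambda T$ in $\mathcal M$. This is a stopping time, since $\pi^{t+1}$ is chosen at time $t$. Let $F$ be the event that $\tau'=\tau$ and $\widehat\pi$ never probes. A policy that probes has gap at least $\lambda\alpha=2\epsilon$, so $\mathbb P_{\mathcal M}(F)\ge1/2-\delta\ge2/5$.

Take a probe $x$ at a stage $h\ge3$ and raise its mean to $1/2+\alpha$. Every policy that never probes now has gap at least $2\epsilon$, so $F$ has probability at most $\delta$. Since $\mathrm{KL}_x\le C\alpha^2$ and $\frac25L-\log2\ge cL$, inequality (10) gives $\mathbb E[n_x^{\tau'}]\ge cL/\alpha^2$. There are $H^2(H-2)$ such triplets. The expected number of probes up to $\tau'$ is thus at least $cHKL$.

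In one episode, the number of probes is at most the number of resets, plus one if stage 1 leads to $\mathsf{in}$. Each reset costs $1/2$ in regret, so the expected number of resets up to $\tau'$ is at most $2\lambda T$. Hence $cHKL\le3\lambda T$. ∎

**Application to Diff-UCRL.** Fix $H$ and $\lambda$, take $T$ of order $HKL/\lambda$, and let $\epsilon\to0$. On the good event, the regret of the first $T$ episodes is $o(T)$, uniformly in $\delta$. In $\mathfrak M_{\rm sto}$, Lemma 2 with $M_x=n_0$ shows that $o(T)$ times are irregular. At regular times, Lemmas 1(b), 3 and 4 give $\Delta(\pi^{t+1})=O(\sqrt{H\epsilon})$. In $\mathfrak M_{\rm det}$, Lemma 1(b) bounds the regret by $H|\mathcal X|+3|\mathcal X|\sqrt{8\beta(T)T}$. By (ii), Diff-UCRL therefore needs $c(H/\lambda)KL$ episodes with probability at least $2/5$.

### B.2 Proof of Theorem 4

Each stage $h\ge2$ has $1/\lambda$ states, and all transitions are uniform over them. There are two actions. Let $J:=(H-1)/\lambda$ be the number of state-stage pairs after stage 1, and let $\alpha:=8\epsilon/(H-1)\le1/4$. For $\omega\in\{1,2\}^J$, action $\omega_i$ has mean $1/2+\alpha$ at pair $i$, and all other means are $1/2$. Rewards are Bernoulli or Gaussian according to the class. Thus $p_{\min}=\lambda$ and $\sigma_x\le1$.

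**Upper bound on $\mathcal C$.** A policy with $\ell$ wrong actions has gap $\ell\lambda\alpha$. Let $\rho$ correspond to uniformly random actions, and let $T=8H/\epsilon^2$. For an optimal $\pi^\star$,
$$\|p^\pi-p^{\pi^\star}\|_{T\rho}^2\le\frac{4\ell\lambda+4}T\le\ell\lambda\alpha\epsilon+\frac{\epsilon^2}4\le\Big(\Delta(\pi)+\frac\epsilon2\Big)^2 .$$
By the triangle inequality, $T\rho$ is sufficient.

**Lower bound on the sample complexity.** We use Assouad's method. Let $\bar T:=\max_\omega\mathbb E_\omega[\tau]$, which we may assume finite. Each pair is visited at most $\lambda\bar T$ times in expectation. When one coordinate $\omega_i$ is flipped, the left-hand side of (10) is therefore at most $C\lambda\bar T\alpha^2$.

Suppose this is at most $1/2$. By Pinsker's inequality, the probabilities of a wrong action at $i$ under the two instances sum to at least $1/2$. Averaging over $\omega$, the output has at least $J/4$ wrong actions in expectation.

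However, an $\epsilon$-optimal policy has at most $\epsilon/(\lambda\alpha)=J/8$ wrong actions. The expectation is then at most $J/8+\delta J<J/4$, a contradiction. Hence $\bar T\ge c/(\lambda\alpha^2)$, which is of order $H^2/(\lambda\epsilon^2)$. ∎
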